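\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Mmed}{\mathcal M_n^{\mathrm{med}}}
\newcommand{\Mmean}{\mathcal M_n^{\mathrm{mean}}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{The Limits of Adaptivity in the Variational Method of Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variational method of moments (VMM) solves a conditional moment problem through a game against a critic, and is known to be efficient at a fixed distribution. We ask whether the critic can search a large class for the optimal instrument without losing efficiency. Suppose that this instrument is one of $N$ known orthogonal candidates, so that selecting it in a first stage is efficient whenever $\log N=o(n)$. For instrumental median regression with superpolynomial $N$, we find the exact minimax accuracy over all criteria that are functions of the residual vector. These include VMM with every critic class, regularizer and prior estimate. The best probability of coming within $s\sqrt{2\log N}$ efficient standard errors of the truth tends to $\min\{1,2s/(1+s)\}$. For mean regression with star-shaped critics and an accurate prior estimate, VMM can be efficient when $N=o(\sqrt n)$, and must lose a factor of order $\sqrt{\log N}$ when $N\ge n^{1/2+\epsilon}$. If the optimal instrument is a one-hidden-layer network, these losses can be polynomial in $n$.
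\end{abstract}

\section{Introduction}

A structural parameter $\theta_0$ is often defined as the solution of a \emph{conditional moment problem}
\begin{equation}\label{eq:cmr}
\E[\rho(X;\theta_0)\mid Z]=0\,,
\end{equation}
in which $\rho$ is a known residual function and the instrument $Z$ is part of the observation $X$. We will work with the two simplest cases. In both, $X=(Y,T,Z)$ contains an outcome $Y$ and a treatment $T$, and $\theta_0$ is a scalar effect.

\begin{example}\label{ex:med}
Instrumental median regression \citep{CH05} has $\rho(X;\theta)=\one\{Y\le\theta T\}-1/2$.
\end{example}

\begin{example}\label{ex:mean}
Instrumental mean regression has $\rho(X;\theta)=Y-\theta T$.
\end{example}

The efficiency bound for \eqref{eq:cmr} is attained by a single moment $\E[f^*(Z)\rho(X;\theta)]$, where $f^*$ is the \emph{optimal instrument} \citep{Ch87}. Classical methods either estimate $f^*$ first \citep{Ne90} or use a growing linear sieve of moments \citep{AC03}. More recent methods let an adversary, the \emph{critic}, choose a moment from a flexible class in response to each $\theta$ \citep{LS18,BKS19,DLMS20}. \citet{BK23} formulate a general family of such estimators, the \emph{variational method of moments} (VMM). They prove efficiency for kernel critics and for neural critics with a kernel regularizer, and they ask about neural critics with simpler regularizers.

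These efficiency theorems hold the distribution fixed as $n$ grows. In that limit a linear sieve is efficient too. The reason to prefer a flexible critic is different: $f^*$ may be simple to describe, and yet unknown within a class too large for any manageable sieve. For that situation the available guarantees are error bounds that grow with the complexity of the critic class \citep{DLMS20}. It is natural to hope that this growth can be removed by a better analysis, by optimal weighting, or by a better regularizer, since first-stage methods do not suffer from it \citep{BCCH12,CCL20}.

In this paper we prove lower bounds that hold across critic classes and regularizers. We take the instrument to be strong, and $f^*$ to be proportional to one of $N$ known orthogonal candidates. In median regression with $N$ superpolynomial, every VMM estimator has worst-case error of order at least $\sqrt{\log N}$ efficient standard errors, and we determine the exact constant (Theorem~\ref{thm:med}). The same bound holds for continuous updating, for generalized empirical likelihood, and for any other method that scores each $\theta$ by its residual vector. In mean regression, for star-shaped critics and accurate prior estimates, the loss begins already at about $\sqrt n$ candidates (Theorems~\ref{thm:mean} and~\ref{thm:upper}). A linear sieve can handle $o(\sqrt n)$ candidates, so here a nonlinear critic cannot enlarge the range of efficiency by any power of $n$. Our results concern uniformity over a model, and so do not contradict the fixed-distribution theorems.

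Section~\ref{sec:setup} defines the estimators and models. Sections~\ref{sec:med} and~\ref{sec:mean} treat median and mean regression, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:rel} discusses earlier work. Proofs not given in the text are in the appendix.

\paragraph{Notation.} We write $\E_n$ for the average over $n$ independent copies of $X$, and $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ for the Euclidean, $\ell_1$ and $\ell_\infty$ norms. For $x\in\{-1,1\}^n$, the vector $x^{(i)}$ is $x$ with coordinate $i$ flipped. The letter $C$ denotes an absolute constant that may change between appearances. All criteria are assumed measurable.

\section{VMM with an Unknown Optimal Instrument}\label{sec:setup}

Let $\Theta=[-1/2,1/2]$ and $\Theta_0=[-1/4,1/4]$. For a critic class $\F_n$ and a regularizer $R_n\ge0$, define
\begin{equation}\label{eq:vmm}
J_n(\theta;t)=\sup_{f\in\F_n}\ \E_n[f(Z)\rho(X;\theta)]-\frac14\E_n[f(Z)^2\rho(X;t)^2]-R_n(f)\,.
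\end{equation}
A VMM estimator is any minimizer over $\Theta$ of $J_n(\cdot;\tilde\theta_n)$, where the \emph{prior estimate} $\tilde\theta_n\in\Theta$ may depend on all of the data. We let $\bZ$ collect $Z_1,\dots,Z_n$ and any auxiliary randomness independent of the data. Both $\F_n$ and $R_n$ may depend on $\bZ$, as they do when a kernel bandwidth is set from the observed instruments. They may also depend on the following known candidates.

\begin{assumption}[Orthogonal Candidates]\label{asm:pi}
For each $n$ we are given a law $P_Z$ and a set $\Pi$ of $N=N_n\ge2$ functions $\pi:\mathcal Z\to\{-1,1\}$, such that $\E[\pi(Z)\pi'(Z)]=0$ whenever $\pi\ne\pi'$.
\end{assumption}

This assumption is in force throughout. We also fix an instrument strength $c\in(0,1]$, which does not change with $n$.

\begin{definition}[Models]
Both models consist of laws of $X$ with $Z\sim P_Z$. A law belongs to $\Mmed$ if, with $\rho$ as in Example~\ref{ex:med}, there are $\theta_0\in\Theta_0$ and $\pi_0\in\Pi$ such that for all $\theta,\theta'\in\Theta$,
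\[
\E[2\rho(X;\theta)\mid Z]=c(\theta-\theta_0)\pi_0(Z)\,,\qquad \E|\rho(X;\theta)-\rho(X;\theta')|\le|\theta-\theta'|\,.
\]
It belongs to $\Mmean$ if $|Y|,|T|\le2$ and, with $\rho$ as in Example~\ref{ex:mean}, there are $\theta_0\in\Theta_0$ and $\pi_0\in\pm\Pi$ such that
\[
\E[\rho(X;\theta_0)\mid Z]=0\,,\qquad \E[\rho(X;\theta_0)^2\mid Z]=1\,,\qquad \E[T\mid Z]=c\,\pi_0(Z)\,.
\]
\end{definition}

In each model the optimal instrument is proportional to $\pi_0$, and Chamberlain's variance bound for \eqref{eq:cmr} is $c^{-2}$. We denote the efficient standard error by $\sigma_n$, and define a second scale $r_n$:
\[
\sigma_n=\frac1{c\sqrt n}\,,\qquad r_n=\sigma_n\sqrt{2\log N}\,.
\]
The following benchmark is a simple instance of the familiar approach of learning the instrument first.

\begin{lemma}[Efficient Benchmark]\label{lem:bench}
Let $\hat\pi$ maximize $|\E_n[\pi(Z)\{\rho(X;1/2)-\rho(X;-1/2)\}]|$ over $\Pi$, and let $\hat\theta_n$ minimize $|\E_n[\hat\pi(Z)\rho(X;\theta)]|$ over $\Theta$. If $\log N=o(n)$, then $(\hat\theta_n-\theta_0)/\sigma_n$ converges in distribution to $\mathcal N(0,1)$ along every sequence of laws in $\Mmed$, and likewise in $\Mmean$.
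\end{lemma}

Thus ignorance of $\pi_0$ costs nothing to first order. The question is whether the game in \eqref{eq:vmm} can replace the selection step.

\section{Median Regression}\label{sec:med}

In Example~\ref{ex:med} we have $\rho^2\equiv1/4$, so the prior estimate drops out of \eqref{eq:vmm}. Every VMM criterion therefore belongs to the following class.

\begin{definition}[Residual Criteria]
A \emph{residual criterion} is a random function of the form
\[
J(\theta)=\Psi_n\big(\theta,\bZ,\rho(X_1;\theta),\dots,\rho(X_n;\theta)\big)\,,
\]
where $\Psi_n$ takes values in $[-\infty,\infty]$ and has finitely many discontinuities in its first argument when the others are held fixed.
\end{definition}

Nothing is assumed about the dependence on the residuals. The class contains continuously updated VMM, the maximum moment restriction criterion \citep{ZISM20}, and functional generalized empirical likelihood \citep{KZMS22}. It also allows jackknife corrections, penalties on $\theta$, and minimization over a grid.

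\subsection{Exact Minimax Accuracy}

We measure accuracy through the event
\[
A(J,r)=\Big\{\inf_{|\theta-\theta_0|\le r}J(\theta)<\inf_{|\theta-\theta_0|>r}J(\theta)\Big\}\,,
\]
with $\theta$ ranging over $\Theta$. A VMM criterion takes finitely many values in this example, so $A(J,r)$ then says exactly that all of its minimizers are within $r$ of $\theta_0$. Choosing the leftmost or rightmost minimizer is covered as well, since it amounts to adding a small multiple of $\theta$ to the criterion.

\begin{theorem}[Exact Minimax Accuracy]\label{thm:med}
Suppose that $\log N/\log n\to\infty$ and $\log N=o(n/\log^2n)$. Then, for every $s>0$,
\[
\lim_{n\to\infty}\ \sup_J\ \inf_{P\in\Mmed}P\big(A(J,sr_n)\big)=\min\Big\{1,\frac{2s}{1+s}\Big\}\,,
\]
where the supremum is over all residual criteria. The limit is attained by VMM with $\F_n=\{b\pi:b\in\R,\pi\in\Pi\}$ and $R_n=0$, restricted to a randomly shifted grid if $s\le1$.
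\end{theorem}

Taking $s=1/3$ gives the following statement about VMM itself.

\begin{corollary}\label{cor:med}
Under the conditions of Theorem~\ref{thm:med}, let $\F_n$, $R_n$ and $\tilde\theta_n$ be arbitrary. There are laws in $\Mmed$ under which, with probability at least $1/2-o(1)$, the VMM criterion has a minimizer more than $r_n/3$ from $\theta_0$.
\end{corollary}

The rate $\sqrt{\log N/n}$ is the order of the critical radius of a class of $N$ functions, which is the quantity that appears in the upper bounds of \citet{DLMS20}. Theorem~\ref{thm:med} shows that this term is real even for a scalar, strongly identified parameter, and that no choice of critic avoids it. The theorem does not cover critic classes selected using $T$ or $Y$, as in Lemma~\ref{lem:bench}. Nor does it cover other summaries of the criterion, such as the midpoint of a sublevel set.

\subsection{Reduction to a Random Walk}\label{sec:walk}

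Fix $s<1$ and $0<\eta<1-s$. Put $r=sr_n$ and $\delta=(1-\eta)r_n$, and take $n$ so large that $\delta\le1/4$. For $u\in\Theta_0$ and $\pi\in\Pi$, define $P_{u,\pi}$ by
\[
Z\sim P_Z\,,\qquad T\in\{-1,1\}\,,\qquad \E[T\mid Z]=c\,\pi(Z)\,,\qquad Y=TU\,,
\]
where $U$ is uniform on $[u-1,u+1]$ and independent of $(Z,T)$. For $\theta\ne U_i$ we have
\[
S_i(\theta):=2\rho(X_i;\theta)=T_i\sgn(\theta-U_i)\,,
\]
so $P_{u,\pi}\in\Mmed$ with $\theta_0=u$. Let $\bar P_u$ be the law of the sample when $\pi$ is first drawn uniformly from $\Pi$. When $\theta_0=u$, the event $A(J,r)$ implies
\[
E_u=\Big\{\inf_{|\theta-u|\le r}J(\theta)<\inf_{r<|\theta-u|\le\delta}J(\theta)\Big\}\,.
\]
We call $[u-r,u+r]$ the \emph{inner interval} of $u$, and $[u-\delta,u+\delta]$ its \emph{window}.

As $\theta$ increases, $S(\theta)$ moves through $\{-1,1\}^n$ by single flips. We compare it with a reference law $Q$, under which $S$ is independent of $\bZ$ and is the stationary Markov chain whose coordinates flip independently at rate $1/2$. This law does not involve $u$.

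\begin{lemma}[Random Walk Comparison]\label{lem:walk}
Under the conditions of Theorem~\ref{thm:med}, $|\bar P_u(E_u)-Q(E_u)|\to0$ uniformly over $u\in\Theta_0$ and over residual criteria.
\end{lemma}

This is the main step. It cannot be proved by bounding the total variation distance between the two path laws, because the directions of the flips reveal $\pi$. We use instead that a minimum can be computed in one pass over $\theta$. During this pass, the past affects the outcome only through a choice from a nested family of events. To the precision we need, there are only $O(n)$ such choices, which is too little memory to learn $\pi$.

The second step is deterministic, and is the source of the constant $2s/(1+s)$.

\begin{lemma}[Sliding Windows]\label{lem:slide}
For any function $J:\Theta\to[-\infty,\infty]$, the set of $u\in\Theta_0$ for which $E_u$ holds has outer measure at most $\frac{2r}{r+\delta}(\frac12+\delta)$.
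\end{lemma}

\begin{proof}
Call two points of this set equivalent if they are joined by a finite chain $u_0,\dots,u_k$ in the set with steps of length at most $\delta-r$. Along a chain, each inner interval lies in the windows of its neighbors. Hence the infimum of $J$ is the same on all of these windows. Take a minimizing sequence in the inner interval of $u_0$. If it eventually lies in the inner interval of $u_j$, then it is eventually in the window of $u_{j+1}$ and minimizing there, so $E_{u_{j+1}}$ forces it eventually into the inner interval of $u_{j+1}$. It follows that $|u_k-u_0|\le2r$.

The convex hulls of the equivalence classes are therefore intervals of lengths $l_j\le2r$, separated by gaps of at least $\delta-r$. Thus $\sum_j(l_j+\delta-r)\le\frac12+\delta$. Finally, $l_j\le2r$ implies $l_j\le\frac{2r}{r+\delta}(l_j+\delta-r)$.
\end{proof}

Averaging Lemma~\ref{lem:slide} under $Q$ gives a point $u\in\Theta_0$ with $Q(E_u)\le(1+2\delta)\,2r/(r+\delta)$. By Lemma~\ref{lem:walk}, there is then a $\pi\in\Pi$ with
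\[
P_{u,\pi}\big(A(J,sr_n)\big)\le\frac{2s}{1+s-\eta}+o(1)\,,
\]
where the error term is uniform in $J$. Letting $\eta\downarrow0$ proves that the limit superior in Theorem~\ref{thm:med} is at most the stated value. Attainment is proved in Appendix~\ref{app:proofs}.

\section{Mean Regression}\label{sec:mean}

The residual of Example~\ref{ex:med} falls under the consistency theory of \citet{BK23}, but it does not satisfy the differentiability condition of their efficiency theory. We now show that the loss persists for a linear residual, and for much smaller $N$. Here we place a condition on the critic.

\begin{assumption}[Star-Shaped Critic]\label{asm:star}
The class $\F_n$ is nonempty and $R_n$ is finite on it. For all $f\in\F_n$ and $b\in[-1,1]$, we have $bf\in\F_n$ and $R_n(bf)\le b^2R_n(f)$.
\end{assumption}

This holds for linear sieves, for kernel critics, and for networks of any size with a linear output layer, with or without bounds on the magnitudes of the weights. The regularizer may be zero, a squared kernel norm, or the Frobenius penalty $\lambda_n\E_n[f(Z)^2]$. In particular it holds for the kernel and neural estimators of \citet{BK23}.

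\begin{theorem}[Lower Bound]\label{thm:mean}
Let $c\le1/4$ and $0<\epsilon<1/2$. Suppose that $N\ge n^{1/2+\epsilon}$, $\log N=o(n)$, and Assumption~\ref{asm:star} holds. Put $d_n=\epsilon r_n/600$. For all large $n$ and every $u\in\Theta_0$, there is a law in $\Mmean$ with $\theta_0=u$ under which the following holds with probability at least $1/4000$. For every $t$ with $|t-\theta_0|\le d_n$, either $J_n(\cdot;t)$ vanishes identically or all of its minimizers are more than $d_n$ from $\theta_0$.

If $\F_n$ is closed under scalar multiplication and $R_n(f)=\lambda_n\E_n[f(Z)^2]$ with $\lambda_n\ge0$, then the conclusion holds for every $t$ with $|t-\theta_0|\le d_n/c$.
\end{theorem}

The conclusion is simultaneous in $t$, so it applies to data-dependent prior estimates. At a fixed distribution, VMM turns a root-$n$ consistent prior estimate into an efficient one. Over $\Mmean$, it turns a uniformly root-$n$ consistent prior estimate into one that is not uniformly root-$n$ consistent. The theorem also covers fixed points of iterated VMM, and one-step VMM from a fixed value in $\Theta_0$, by taking $u$ to be that value. The second part applies to the Frobenius-penalized and unregularized neural estimators. It covers any first step with error at most $Kr_n$, provided that $c\le\epsilon/(600K)$.

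The mechanism differs from that of Section~\ref{sec:med}. In our construction, the residual vector at a wrong parameter is a shrunken conditional mean of a vector of slightly biased signs. When $N$ is large, the shrinkage lowers the criterion more, on average over $\pi_0$, than the bias raises it.

Two simple estimators show that neither the exponent $1/2$ nor the order $r_n$ can be improved.

\begin{theorem}[Matching Upper Bounds]\label{thm:upper}
The following hold along every sequence of laws in $\Mmean$, for any prior estimate.
\begin{enumerate}
\item[(a)] If $N=o(\sqrt n)$, then VMM with $\F_n=\operatorname{span}\Pi$ and $R_n(\sum_\pi\beta_\pi\pi)=n|\beta|^2/4$ satisfies $(\hat\theta_n-\theta_0)/\sigma_n\to\mathcal N(0,1)$ in distribution.
\item[(b)] If $\log N=o(n)$, then VMM with $\F_n=\{b\pi:b\in\R,\pi\in\Pi\}$ and $R_n(f)=\E_n[f(Z)^2]$ satisfies $\hat\theta_n-\theta_0=O_p(r_n)$.
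\end{enumerate}
\end{theorem}

Part (a) is the classical many-instrument calculation, and part (b) is the usual bound for a maximum of moments. The new content is the converse in Theorem~\ref{thm:mean}.

\section{Examples}\label{sec:ex}

\subsection{One Relevant Instrument Among Many}
Let $Z$ be uniform on $\{-1,1\}^N$, and let $\Pi$ consist of its coordinates. The selection step of Lemma~\ref{lem:bench} is then marginal screening. In mean regression with $N=\lceil n^{0.51}\rceil$, screening is efficient. However, if the screening estimator is used as the prior estimate, no VMM estimator with a star-shaped critic is uniformly root-$n$ consistent.

\subsection{A Neural Optimal Instrument}
Let $Z$ be uniform on $\{-1,1\}^p$, and let $\Pi$ consist of the $2^p$ products $\prod_{j\in I}Z_j$. Each product is a function of $\sum_{j\in I}Z_j$, which takes at most $p+1$ values. By linear interpolation, it is a ReLU network with one hidden layer of at most $p$ units. For $p=\lceil n^\gamma\rceil$ with $0<\gamma<1$, the scale $r_n$ is of order $n^{-(1-\gamma)/2}$. By Corollary~\ref{cor:med}, no architecture or regularizer gives VMM a faster uniform rate in median regression. This includes every architecture that represents the optimal instrument exactly.

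\subsection{A Scalar Instrument}
Let $Z$ be uniform on $[0,1]$, and let $\Pi$ consist of the first $N$ Walsh functions. The laws in the proof of Theorem~\ref{thm:mean} have bounded data, $\E[\rho(X;\theta)^2\mid Z]\ge1/16$ on $\Theta$, and $|\E[T\mid Z]|=c$. They therefore satisfy the distributional conditions of \citet[Assumptions 2, 3 and 5--8]{BK23}, with constants that do not depend on $n$. Under those conditions alone, their efficiency theorem cannot be made uniform by any star-shaped critic.

\section{Related Work}\label{sec:rel}

\subsection{Adversarial Estimators}
The closest work is \citet{BK23}, which extends DeepGMM \citep{BKS19}, and \citet{DLMS20}, which bounds the error of minimax estimators through critical radii. \citet{Me22} gives rates and asymptotic normality for a general class of adversarial estimators, including neural ones. \citet{KZMS22} study functional generalized empirical likelihood and its efficiency at a fixed distribution. These are all positive results. We do not know of an earlier lower bound that holds over all critic classes and separates them from first-stage methods.

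\subsection{Many Instruments and Learned Instruments}
The bias of particular quadratic criteria with many moments is classical, as is the condition that the squared number of moments be $o(n)$ \citep{Be94,DIN03,HP06}. Continuous updating reduces this bias \citep{NW09}. Criteria based on the largest moment have errors bounded at the rate $\sqrt{\log N/n}$, and are followed by a debiasing step for inference \citep{BCCHK18}. Our theorems replace the analysis of a given criterion by a bound over a whole class. The efficiency of learned first stages, on which Lemma~\ref{lem:bench} is modeled, goes back to \citet{Ne90}, with high-dimensional and machine learning versions in \citet{BCCH12} and \citet{CCL20}.

\subsection{Proof Techniques}
Lemma~\ref{lem:cover} below is a version of the soft covering lemma \citep{Wy75,Cu13}. The idea that limited memory prevents learning one of many orthogonal functions is familiar from \citet{SVW16} and \citet{Ra16}, although the estimators considered here have no computational constraint. Lemma~\ref{lem:slide} is related to the bounds of \citet{SS13} on the location of the extremum of a stationary process. Theorem~\ref{thm:mean} is similar in spirit to the barrier for convex penalties in regression found by \citet{CM22}.

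\section{Conclusion}

We have shown that searching for the optimal instrument inside the VMM game can cost a factor of $\sqrt{\log N}$, where searching for it in a separate first stage costs nothing. To avoid this cost in median regression, a method must do more than minimize a function of the current residual vector. Comparing residuals at two parameter values, as in Lemma~\ref{lem:bench}, is enough.

Some cases remain open. Theorem~\ref{thm:med} does not cover polynomial $N$. Theorem~\ref{thm:mean} does not cover data-dependent prior estimates far from $\theta_0$, and it does not identify the constant. We have also not determined the behavior at the transition $N=n^{1/2+o(1)}$.

\appendix

\section{Additional Definitions}

Let $\xi$ be uniform on $\{-1,1\}^n$, and let $\|\cdot\|_{\psi_2}$ be the sub-Gaussian norm. When conditioning on $\bZ$, we identify a function of $Z$ with its vector of $n$ sample values. We write $\avg$ for the average over $\pi\in\pm\Pi$.

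\begin{definition}[Admissible Functions]
A function $\Phi:\R^n\to[0,\infty)$ is \emph{admissible} if it is convex and even, $\Phi(0)=0$, and $\Phi(\lambda y)\le\lambda^2\Phi(y)$ for all $y$ and all $\lambda\ge1$.
\end{definition}

We use the following three published results.
\begin{enumerate}
\item[(F1)] If $\phi:\R^n\to\R$ is convex and $L$-Lipschitz, then $\|\phi(\xi)-\E\phi(\xi)\|_{\psi_2}\le CL$ \citep{Ta96}.
\item[(F2)] If a centered random vector $W\in\R^n$ satisfies $\|\ip vW\|_{\psi_2}\le\nu|v|$ for all $v$, then $(\E\|W\|^2)^{1/2}\le C\nu\,\E\|G\|$ for every seminorm, where $G$ is standard Gaussian. This is Talagrand's comparison inequality \citep[Section 8.6]{Ve18}. By the contraction principle, $\E\|G\|\le\E|G|_\infty\,\E\|\xi\|\le C\sqrt{\log n}\,\E\|\xi\|$.
\item[(F3)] If $M_1,\dots,M_n$ are independent positive semidefinite $N\times N$ matrices with operator norms at most $L$, then $\E\|\sum_iM_i\|_{\rm op}\le(e-1)\|\sum_i\E M_i\|_{\rm op}+L\log N$ \citep[Theorem 5.1.1]{Tr15}.
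\end{enumerate}

\section{Additional Technical Lemmas}

\begin{lemma}\label{lem:cover}
In the setting of Section~\ref{sec:walk}, let $P_*$ be the law of the sample when $c$ is replaced by $0$ in the definition of $P_{u,\pi}$. Let $|\theta-u|\le\delta$, and let $I$ be a set of at most $2q$ indices. For all large $n$, uniformly in $u,\theta,I,q$, the laws of $(\bZ,S(\theta),(T_i)_{i\in I})$ under $\bar P_u$ and $P_*$ have total variation distance at most
\[
\tau=4^qN^{-\eta^2/2}+N^{-\eta/4}\,.
\]
\end{lemma}

\begin{proof}
Put $a=c(\theta-u)$, so that $a\to0$ and $na^2\le2(1-\eta)^2\log N$. The likelihood ratio is $N^{-1}\sum_\pi L_\pi$, where
\[
L_\pi=\prod_{i\notin I}\{1+a\pi(Z_i)S_i(\theta)\}\prod_{i\in I}\{1+c\pi(Z_i)T_i\}\,.
\]
Under $P_*$, the signs $S_i(\theta)$ for $i\notin I$ and $T_i$ for $i\in I$ are independent, uniform, and independent of $\bZ$. If $B_i$ is the $i$th of them and $\pi\ne\pi'$, then $\pi(Z_i)B_i$ and $\pi'(Z_i)B_i$ are centered uncorrelated signs, and hence independent. So the $L_\pi$ are pairwise independent and identically distributed, with mean one. Truncating them at $\Lambda=N^{1-\eta/2}$ gives
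\[
\frac12\E_*\Big|\frac1N\sum_\pi L_\pi-1\Big|\le\E_*[L_\pi\one\{L_\pi>\Lambda\}]+\sqrt{\Lambda/N}\le\Lambda^{-\eta}\,\E_*L_\pi^{1+\eta}+N^{-\eta/4}\,.
\]
A factor with $i\in I$ contributes at most $2$ to $\E_*L_\pi^{1+\eta}$. Each other factor contributes $1+(1+o(1))\eta(1+\eta)a^2/2$. Since $(1+\eta)(1-\eta)^2<1-\eta$, we obtain $\E_*L_\pi^{1+\eta}\le4^qN^{\eta(1-\eta)}$ for large $n$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:grad}
Let $\Phi$ be admissible with $m=\E\Phi(\xi)>0$. For $x\in\{-1,1\}^n$, let $g(x)$ be a subgradient of $\Phi$ at $x$, and define
\[
D_i(x)=\frac{x_i}2\{\Phi(x)-\Phi(x^{(i)})\}\,,\qquad \ell(x)=\sqrt{1+\Phi(x)/m}\,,\qquad \|y\|_\Phi=\max_x\frac{|\ip{g(x)}y|}{\ell(x)}\,.
\]
Then, with $g$ and $D$ evaluated at $\xi$,
\[
\E\|\xi\|_\Phi\le2m\,,\quad \E|g|^2\le16m^2\,,\quad \operatorname{Var}\Phi(\xi)\le\E|D|^2\le32m^2\,,\quad \E|g-D|_1\le2m\,.
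\]
\end{lemma}

\begin{proof}
Letting $\lambda\downarrow1$ in $\Phi(x)+(\lambda-1)\ip{g(x)}x\le\lambda^2\Phi(x)$ gives $\ip{g(x)}x\le2\Phi(x)$. The subgradient inequality at $\pm\lambda y$ then gives $\lambda|\ip{g(x)}y|\le\lambda^2\Phi(y)+\Phi(x)$ for $\lambda\ge1$. With $\lambda=\ell(x)$ we obtain $\|y\|_\Phi\le\Phi(y)+m$, and so the first bound. Khintchine's inequality gives $|g(x)|\le\sqrt2\,\E|\ip{g(x)}\xi|\le2\sqrt2\,m\,\ell(x)$. The second bound follows because $\E\ell(\xi)^2=2$.

The subgradient inequality at $x^{(i)}$ gives $x_iD_i(x)\le x_ig_i(x)$. As $D_i$ does not depend on $x_i$, we have $\E D_i^2=2\E(\xi_iD_i)_+^2\le2\E g_i^2$. Together with the Poincar\'e inequality on the cube, this is the third bound. Finally, $\E|g-D|_1=\sum_i\E[\xi_i(g_i-D_i)]=\E\ip g\xi\le2m$.
\end{proof}

\begin{lemma}\label{lem:tilt}
Let $N$ and $\epsilon$ be as in Theorem~\ref{thm:mean}, and let $a=a_n$ satisfy $n^{-1/2}\le a\le(\epsilon/5)\sqrt{\log N/n}$. Put $L_\pi(b)=\prod_i(1+b\pi_i\xi_i)$, with $\xi$ independent of $\bZ$. With probability tending to one over $\bZ$, every admissible $\Phi$ satisfies
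\[
\avg\E_\xi[\Phi(\xi)L_\pi(a)]\le(1+a/2)\,\E_\xi\Phi(\xi)\,.
\]
\end{lemma}

\begin{proof}
Write $F(b)=\avg\E_\xi[\Phi(\xi)L_\pi(b)]$ and $m=F(0)$. We may assume that $m>0$, and we use the notation of Lemma~\ref{lem:grad}.

Suppose first that $N\ge n^2$. Jointly over $(\bZ,\xi)$, the variables $L_\pi(a)$ for $\pi\in\Pi$ are uncorrelated, with mean one and variance at most $e^{na^2}\le N^{1/4}$. The same holds for $-\Pi$. Hence $\E(\avg L_\pi(a)-1)^2\le n^{-3/2}$. By Cauchy--Schwarz and Lemma~\ref{lem:grad},
\[
F(a)-m\le\sqrt{32}\,m\,\{\E_\xi(\avg L_\pi(a)-1)^2\}^{1/2}\,.
\]
The last factor does not depend on $\Phi$ and is $O_p(n^{-3/4})=o_p(a)$.

Now suppose that $N<n^2$, and let $\kappa=\|\avg\pi\pi^\top\|_{\rm op}$. With $\phi_i=(\pi(Z_i))_{\pi\in\Pi}$, we have $N\kappa=\|\sum_i\phi_i\phi_i^\top\|_{\rm op}$. Also $|\phi_i|^2=N$, and $\E[\phi_i\phi_i^\top]$ is the identity. By (F3), $\E\kappa\le2n/N+\log N$, so $\kappa\le n^{1/2-3\epsilon/4}$ with probability tending to one. Fix such a $\bZ$. Differentiating the multilinear extension of $\Phi$ gives
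\[
F'(b)=\avg\E[\ip D\pi L_\pi(b)]\,.
\]
It suffices to show that $F'(b)\le o(1)\,m$, uniformly in $\Phi$ and $0<b\le a$.

We have $L_\pi(b)=(1-b^2)^{n/2}\exp(\ip\pi\xi\operatorname{artanh}b)$. Regard this as a function of $\ip\pi\xi$. Let $h$ agree with it until it reaches $\Lambda=n^{\epsilon/2}$, and follow its tangent line afterwards. Then $h$ is convex and $2a\Lambda$-Lipschitz. With $k=2+4/\epsilon\le5/\epsilon$,
\[
\E\{L_\pi(b)-h(\ip\pi\xi)\}^2\le\Lambda^{2-k}\,\E L_\pi(b)^k\le n^{-2}e^{k^2na^2/2}\le n^{-2}N^{1/2}\le1/n\,.
\]
Put $W=\avg h(\ip\pi\xi)\pi$. Since $\avg\ip D\pi^2\le\kappa|D|^2$, Cauchy--Schwarz gives
\begin{equation}\label{eq:Fprime}
F'(b)\le\E\ip gW+\E[\,|g-D|_1|W|_\infty]+m\sqrt{32\kappa/n}\,.
\end{equation}

The vector $W$ is centered, because $\E h(\ip\pi\xi)$ does not depend on $\pi$ and $\avg\pi=0$. For any $v$, the variable $\ip vW$ is the difference of the two convex functions $\avg\ip v\pi_\pm h(\ip\pi\xi)$ of $\xi$. Each is $2a\Lambda\kappa|v|$-Lipschitz, since $\avg|\ip v\pi||\ip\pi y|\le\kappa|v||y|$. By (F1), $\|\ip vW\|_{\psi_2}\le\nu|v|$ with $\nu=Cn^{-\epsilon/4}\sqrt{\log n}$. By (F2) and Lemma~\ref{lem:grad},
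\[
\E\ip gW\le\E[\ell(\xi)\|W\|_\Phi]\le C\nu\sqrt{\log n}\,m=o(1)\,m\,.
\]
Lemma~\ref{lem:grad} also gives $(\E|g-D|_1^2)^{1/2}\le10\sqrt n\,m$. Therefore
\[
\E[\,|g-D|_1|W|_\infty]\le2m\sqrt\nu+10\sqrt n\,m\,\{\E(|W|_\infty-\sqrt\nu)_+^2\}^{1/2}\,.
\]
The last expectation is at most $Cn\,e^{-1/(C\nu)}$, by the sub-Gaussian tails of the coordinates of $W$. So all three terms in \eqref{eq:Fprime} are at most $o(1)\,m$.
\end{proof}

\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:bench}]
The bounded variable $\pi(Z)\{\rho(X;1/2)-\rho(X;-1/2)\}$ has mean of absolute value at least $c/2$ if $\pi=\pm\pi_0$, and mean zero otherwise. By Hoeffding's inequality and a union bound, $\hat\pi=\pm\pi_0$ with probability tending to one. In $\Mmean$ the estimator is then the ordinary instrumental variable estimator, clipped to $\Theta$, and the Lindeberg central limit theorem applies.

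In $\Mmed$, put $G(\theta)=\E_n[2\pi_0(Z)\rho(X;\theta)]$. For each $x$, the residual $\rho(x;\theta)$ is monotone in $\theta$. The $L_1$ condition of the model therefore provides $O(\varepsilon^{-2})$ brackets of $L_2$ size $\varepsilon$, uniformly over the model. The bracketing maximal inequality \citep[Section 19.6]{Va98} gives $G(\theta)=c(\theta-\theta_0)+O_p(n^{-1/2})$ uniformly on $\Theta$, and
\[
G(\theta)=G(\theta_0)+c(\theta-\theta_0)+o_p(n^{-1/2})
\]
uniformly on shrinking neighborhoods of $\theta_0$. Comparing $\hat\theta_n$ with $\theta_0-G(\theta_0)/c$ shows that they differ by $o_p(n^{-1/2})$. Finally, $G(\theta_0)$ is an average of independent uniform signs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
Write $\bar\E$ for expectation under $\bar P_u$. Almost surely the $U_i$ are distinct and avoid both the points $u\pm r,u\pm\delta$ and the discontinuities of $\Psi_n$ in $\theta$. The values of $S$ at its jump times then affect neither infimum in $E_u$, so we take $S$ to be right-continuous. Let
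\[
q=\Big\lceil\min\big\{\log n,\sqrt{\log N/\log n}\big\}\Big\rceil\,.
\]
Then $q\to\infty$ and $q\log n=o(\log N)$. With $\tau$ as in Lemma~\ref{lem:cover}, we have
\begin{equation}\label{eq:q}
n^{2q}\tau\to0\,,\qquad \delta\,q\,n^{1/q}\to0\,.
\end{equation}
For the second limit, note that $qn^{1/q}=O(\log n)$ if $\log N\ge\log^3n$, and that $\delta=n^{-1/2+o(1)}$ otherwise.

\emph{Step 1: the past selects from a nested family.} Fix $\theta$ in the window of $u$. Let $a$ and $b$ be the infima of $J$ to the left of $\theta$, over the inner interval and over the rest of the window respectively. Let $a'$ and $b'$ be the corresponding infima from $\theta$ onwards. An empty infimum is $+\infty$. Then $E_u=\{a\wedge a'<b\wedge b'\}$. For given $(a,b)$, this is the following event about the future:
\[
\Gamma_{a,b}=\begin{cases}\{a'<b'\}\cap\{a'<b\}&\text{if }b\le a\,,\\ \{a'<b'\}\cup\{a<b'\}&\text{if }a<b\,.\end{cases}
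\]
As $(a,b)$ varies, these events are totally ordered by inclusion. Let $v_{a,b}(\theta,x)$ be the probability of $\Gamma_{a,b}$, given $\bZ$, for the reference chain started from $x$ at time $\theta$. Using the observed values of $(a,b)$ at time $\theta$, define
\[
V(\theta)=v_{a,b}(\theta,S(\theta))\,,\qquad H_i(\theta)=v_{a,b}(\theta,x^{(i)})-v_{a,b}(\theta,x)\quad\text{with }x=S(\theta-)\,.
\]

Now fix $\theta$, $\bZ$ and $x$, and consider $\Sigma=n\,v_{a,b}(\theta,x)+\sum_iv_{a,b}(\theta,x^{(i)})\in[0,2n]$. When $(a,b)$ changes, nesting makes all terms of $\Sigma$ move in the same direction. So the change in $H$, in $\ell_1$ norm, is at most the absolute change in $\Sigma$. Choose one value of $H$ for each attained value of $\lfloor\Sigma\rfloor$. This gives a set $\mathcal H\subset[-1,1]^n$ of at most $2n+1$ vectors, determined by $(\theta,\bZ,x)$, such that every possible $H$ is within $\ell_1$ distance $1$ of $\mathcal H$.

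\emph{Step 2: two identities.} Conditioning on the first jump of the reference chain shows that, between jumps of $S$, the function $V$ is absolutely continuous with derivative $-\frac12\sum_iH_i$. When coordinate $i$ flips, $V$ changes by $H_i$. These are pathwise statements, so they also hold under $\bar P_u$.

Under $\bar P_u$, use the filtration generated by $\bZ$, the $T_i$, and the indicators $\one\{U_i\le\theta'\}$ for $\theta'\le\theta$. The process $H$ is predictable, and coordinate $i$ flips with intensity
\[
\frac{\one\{U_i\ge\theta\}}{1-(\theta-u)}=\frac12+\zeta_i(\theta)\,.
\]
For fixed $\theta$, the $\zeta_i(\theta)$ are independent, centered, and bounded by $1$ in absolute value. Write $H^2$ for the coordinatewise square. Compensating the jumps of $V$ and of $V^2$ gives
\begin{align}
\bar\E[V(u+\delta)-V(u-\delta)]&=\int_{u-\delta}^{u+\delta}\bar\E\ip\zeta H\,d\theta\,,\label{eq:V1}\\
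\bar\E[V(u+\delta)^2-V(u-\delta)^2]&=\int_{u-\delta}^{u+\delta}\bar\E\Big[\tfrac12|H|^2+2V\ip\zeta H+\ip\zeta{H^2}\Big]d\theta\,.\label{eq:V2}
\end{align}

\emph{Step 3: the drift is small.} Fix $\theta$, so that $S(\theta-)=S(\theta)$ almost surely, and let $\mathcal G$ be the $\sigma$-field generated by $(\bZ,S(\theta))$. For $\mathbf i\in\{1,\dots,n\}^{2q}$, put
\[
\zeta_{\mathbf i}=\zeta_{i_1}\cdots\zeta_{i_{2q}}\,,\qquad \Delta_{\mathbf i}=\bar\E[\zeta_{\mathbf i}\mid\mathcal G]-\bar\E\zeta_{\mathbf i}\,.
\]
Under $P_*$, the vector $\zeta$ has the same law as under $\bar P_u$ and is independent of $\mathcal G$. Hence the variable $\sgn(\Delta_{\mathbf i})(\zeta_{\mathbf i}-\bar\E\zeta_{\mathbf i})$ has mean zero under $P_*$, and mean $\bar\E|\Delta_{\mathbf i}|$ under $\bar P_u$. It is bounded by $2$, and each $\zeta_i$ is a function of $(T_i,S_i(\theta))$. So Lemma~\ref{lem:cover} gives $\bar\E|\Delta_{\mathbf i}|\le4\tau$.

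Expanding the power, and bounding the unconditional moment by Hoeffding's inequality, we obtain simultaneously for all unit vectors $w$ that
\begin{equation}\label{eq:mom}
\bar\E[\ip\zeta w^{2q}\mid\mathcal G]\le2(2q)^q+\sum_{\mathbf i}|\Delta_{\mathbf i}|\,.
\end{equation}
Define
\[
M(\theta)=\frac{\max\{|\ip\zeta H|,|\ip\zeta{H^2}|\}}{1+|H|}\,.
\]
If $h\in\mathcal H$ and $|H-h|_1\le1$, then $|H^2-h^2|_1\le2$ and $|h^2|\le|h|\le1+|H|$. Therefore $M\le2+\max_w|\ip\zeta w|$, where $w$ ranges over the normalizations of the nonzero vectors $h$ and $h^2$ with $h\in\mathcal H$. There are at most $4n+2$ of these, and they are fixed given $\mathcal G$. By \eqref{eq:mom} and \eqref{eq:q}, for large $n$,
\[
\bar\E M(\theta)^2\le8+8\big[(4n+2)\{2(2q)^q+4n^{2q}\tau\}\big]^{1/q}\le Cq\,n^{1/q}\,.
\]
Thus $\beta^2:=\int_{u-\delta}^{u+\delta}\bar\E M^2\,d\theta$ tends to zero, again by \eqref{eq:q}.

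\emph{Step 4: conclusion.} Let $K^2=\int_{u-\delta}^{u+\delta}\bar\E(1+|H|)^2d\theta$, which is finite. Since $0\le V\le1$, identity \eqref{eq:V2} and Cauchy--Schwarz give $\frac12\int\bar\E|H|^2d\theta\le1+3\beta K$. Hence $K^2\le4\delta+4+12\beta K$, and so $K=O(1)$. The right side of \eqref{eq:V1} is therefore at most $\beta K=o(1)$ in absolute value.

At the right endpoint, $\bar\E V(u+\delta)=\bar P_u(E_u)$. At the left endpoint, $V(u-\delta)$ is a function of $(\bZ,S(u-\delta))$, which has the same law under $P_*$ as under $Q$. By Lemma~\ref{lem:cover}, $|\bar\E V(u-\delta)-Q(E_u)|\le\tau$. None of the bounds depends on $u$ or $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:med}]
By Section~\ref{sec:walk}, only attainment remains. For the stated critic, $J(\theta)=\max_\pi G_\pi(\theta)^2$, where $G_\pi(\theta)=\E_n[2\pi(Z)\rho(X;\theta)]$ has mean $c(\theta-\theta_0)\one\{\pi=\pi_0\}$.

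Divide $\Theta$ into $n$ equal cells. By Hoeffding's inequality, the following holds at all cell endpoints with probability tending to one: $|G_\pi-\E G_\pi|\le\sqrt{2\log(Nn^2)/n}$ for every $\pi$, and $|G_{\pi_0}-\E G_{\pi_0}|\le\sqrt{4\log n/n}$. Each residual is monotone in $\theta$, so the number of residuals that change within a given cell is binomial with mean at most one. With probability tending to one, this number is at most $\log n$ in every cell. Since $\log n=o(\log N)$, we conclude that
\[
|\theta-\theta_0|-o_p(r_n)\le\sqrt{J(\theta)}/c\le\max\{|\theta-\theta_0|,r_n\}+o_p(r_n)\,,
\]
uniformly over $\Theta$ and over the model.

If $s>1$, comparison with $\theta=\theta_0$ gives $P(A(J,sr_n))\to1$. If $s\le1$, fix $\eta>0$ and set $J=+\infty$ off a uniformly shifted grid of spacing $(1+s+\eta)r_n$. With probability $2s/(1+s+\eta)$, one grid point is within $sr_n$ of $\theta_0$. All the others are then at distance at least $(1+\eta)r_n$. By the last display they have larger values of $J$, except on an event of vanishing probability. Letting $\eta\downarrow0$ sufficiently slowly completes the proof.
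\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
For $\pi\in\pm\Pi$, let $T_i=\xi_i+c\pi(Z_i)$ and $Y_i=uT_i+\xi_i$, with $\xi$ independent of $\bZ$. This law is in $\Mmean$ with $\theta_0=u$. From now on we measure $\theta$ and $t$ from $u$. The residual vector is then
\[
y_\pi(\theta)=(1-\theta)\xi-\theta c\pi\,.
\]
Put $d=d_n$, $\delta=40d$ and $\mu=(1-2d)^{-2}$, and condition on $\bZ$.

\emph{Step 1: removing the prior estimate.} Define
\[
\Omega(f)=\tfrac14|f|^2+nR_n(f)\,,\qquad \Phi(y)=\sup_{f\in\F_n}\ip fy-\Omega(f)\,.
\]
By Assumption~\ref{asm:star}, $\Phi$ is convex and even, and $0\le\Phi(y)\le|y|^2$. For $\lambda\ge1$ we have $\ip f{\lambda y}-\Omega(f)\le\lambda^2\{\ip{f/\lambda}y-\Omega(f/\lambda)\}$, so $\Phi$ is admissible.

If $|t|\le d$, the squared coordinates of $y_\pi(t)$ lie in $[1/\mu,\mu]$. The total penalty on $f$ in $nJ_n(\theta;t)$ is then between $\Omega(f)/\mu$ and $\mu\Omega(f)$. Hence $nJ_n(\theta;t)$ is between $\mu\Phi(y_\pi(\theta)/\mu)$ and $\Phi(\mu y_\pi(\theta))/\mu$. By admissibility,
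\begin{equation}\label{eq:sandwich}
\mu^{-1}\Phi(y_\pi(\theta))\le k_t\,nJ_n(\theta;t)\le\mu\,\Phi(y_\pi(\theta))
\end{equation}
for all $\theta$, with $k_t=1$.

In the setting of the second part of the theorem, let $|t|\le d/c$. For large $n$, the squared coordinates of $y_\pi(t)/(1-t)$ lie in $[1/\mu,\mu]$. The penalty is therefore within a factor $\mu$ of $k_t\Omega(f)$, where $k_t=\{(1-t)^2+4\lambda_n\}/(1+4\lambda_n)$. Here the penalty is quadratic and $\F_n$ is closed under scaling, so multiplying the penalty by $k_t$ divides the supremum by $k_t$. Thus \eqref{eq:sandwich} holds again.

Let $m=\E_\xi\Phi(\xi)$. If $m=0$, then $\Phi$ vanishes on $[-1,1]^n$ by convexity, and everywhere by admissibility. In that case $J_n(\cdot;t)\equiv0$ and the conclusion holds. So assume that $m>0$.

\emph{Step 2: a wrong parameter is better on average.} Put $a=c\delta/\{1-(1-c)\delta\}$. For large $n$ we have $c\delta\le a\le2c\delta$. Hence $a\le\delta/2$, and $a$ satisfies the condition of Lemma~\ref{lem:tilt}. We can write
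\[
y_\pi(\delta)=\{1-(1-c)\delta\}\,\{(1-a)\xi-a\pi\}\,.
\]
Obtain $\xi'$ from $\xi$ by replacing each coordinate by $-\pi_i$, independently with probability $a$. Then $\E[\xi'\mid\xi]=(1-a)\xi-a\pi$, and $\xi'$ has density $L_{-\pi}(a)$ with respect to the uniform law. On the event of Lemma~\ref{lem:tilt}, Jensen's inequality and $\Phi(0)=0$ give
\begin{equation}\label{eq:gain}
\avg\E_\xi\Phi(y_\pi(\delta))\le(1-3\delta/4)(1+\delta/4)\,m\le(1-\delta/2)\,m\,.
\end{equation}

\emph{Step 3: from the average to a probability.} Draw $\pi$ uniformly from $\pm\Pi$, and put $\chi(\theta)=\frac12\{\Phi(y_\pi(\theta))+\Phi(y_{-\pi}(\theta))\}$. For $0\le\theta<1$, convexity and admissibility give
\begin{equation}\label{eq:floor}
\chi(\theta)\ge\Phi((1-\theta)\xi)\ge(1-2\theta)\Phi(\xi)\,.
\end{equation}
Let $B=\{\chi(\delta)<(1-\delta/4)\Phi(\xi)\}$. By \eqref{eq:gain} and \eqref{eq:floor},
\[
(1-\delta/2)m\ge\E\chi(\delta)\ge(1-\delta/4)m-\tfrac74\delta\,\E[\Phi(\xi)\one_B]\,,
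\]
so $\E[\Phi(\xi)\one_B]\ge m/7$. Lemma~\ref{lem:grad} gives $\E\Phi(\xi)^2\le33m^2$. By Cauchy--Schwarz, $B$ has conditional probability at least $1/(49\cdot33)=1/1617$.

On $B$, using $\delta/4=10d$ and \eqref{eq:floor},
\[
\chi(\delta)<(1-10d)\Phi(\xi)\le(1-2d)^5\Phi(\xi)\le\mu^{-2}\chi(d)\,.
\]
So $\mu\Phi(y_{\pi'}(\delta))<\mu^{-1}\Phi(y_{\pi'}(d))$ for at least one $\pi'\in\{\pi,-\pi\}$. For the data generated with this $\pi'$, inequality \eqref{eq:sandwich} gives $J_n(\delta;t)<J_n(d;t)$ for every permitted $t$. Since $J_n(\cdot;t)$ is convex, all of its minimizers exceed $d$.

Averaged over $\bZ$ and $\pi\in\pm\Pi$, the conclusion of the theorem thus has probability at least $1/3234-o(1)$, uniformly in $u$. For large $n$, some fixed $\pi$ gives probability at least $1/4000$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For (a), let $\phi(Z)=(\pi(Z))_{\pi\in\Pi}$, and put
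\[
e=\E_n[\phi\,\rho(X;\theta_0)]\,,\qquad w=\E_n[\phi T]\,,\qquad \Gamma=\E_n[\phi\phi^\top\rho(X;\tilde\theta_n)^2]\,.
\]
The criterion is proportional to the quadratic form in $e-(\theta-\theta_0)w$ with matrix $B=(I+\Gamma/n)^{-1}$. Since $|\rho|\le3$, we have $\|B-I\|_{\rm op}\le9N/n$. Second moments give $|e|+|w-\E w|=O_p(\sqrt{N/n})$. Also $|\E w|=c$ and $\ip{\E w}e=c\,\E_n[\pi_0(Z)\rho(X;\theta_0)]$. With probability tending to one, the minimizer is interior and
\[
\hat\theta_n-\theta_0=\frac{w^\top Be}{w^\top Bw}=\frac{c\,\E_n[\pi_0(Z)\rho(X;\theta_0)]+O_p(N/n)}{c^2+o_p(1)}\,.
\]
The claim follows from the Lindeberg central limit theorem.

For (b), the criterion is a positive multiple of $\max_\pi\E_n[\pi(Z)\rho(X;\theta)]^2$. Comparing $\hat\theta_n$ with $\theta_0$ and applying Hoeffding's inequality gives
\[
|\hat\theta_n-\theta_0|\,|\E_n[\pi_0(Z)T]|\le2\max_\pi|\E_n[\pi(Z)\rho(X;\theta_0)]|=O_p\big(\sqrt{\log N/n}\big)\,.
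\]
Since $\E_n[\pi_0(Z)T]\to c$ in probability, the result follows.
\end{proof}

\end{document}
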